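# A short convergence proof for multiplier methods with shifted penalties, and its range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castillo, Matioli and Quintana stated a primal and dual convergence theorem for a class of multiplier methods with exponents $p+q\ge 2$. It concerns convex programs with a Slater point and a nonempty compact solution set. We show that the statement is false as printed: the exponential and modified barrier methods can have infeasible limit points. We then give a short proof of all its conclusions under one additional condition on the shift, which holds automatically when $q\le0$. The proof needs no distance-like function, proximal method or strong duality. For each pair with $p+q\ge2$ and $q>0$, we construct an admissible penalty function for which the statement fails. Hence, given $p+q\ge 2$, it holds for the whole penalty family exactly when $q\le0$.

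**Key words:** Multiplier methods, convex programming, primal convergence, counterexamples.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex. We study the problem

$$(P)\qquad f^*=\inf\{f(x): g_i(x)\le0,\ i=1,\dots,m\}.$$

Its Lagrangian and dual functions are

$$\ell(x,\mu)=f(x)+\sum_{i=1}^m\mu_ig_i(x),\qquad d(\mu)=\inf_x\ell(x,\mu),$$

and the dual problem (D) is to maximize $d$ over $\mu\ge0$. Two hypotheses are in force throughout.

- (A1) The solution set of (P) is nonempty and compact.
- (A2) Some point $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

Castillo, Matioli and Quintana [4] consider a multiplier method determined by a penalty function $\theta$ and parameters $p,q\in\mathbb R$, $c>0$. Their main result [4, Proposition 4.4] asserts that, whenever $p+q\ge2$, its iterates have the following properties.

- (C1) $[g_i(x^k)]_+\to0$ for all $i$.
- (C2) $\mu_i^kg_i(x^k)\to0$ for all $i$.
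- (C3) $f(x^k)\to f^*$, the sequences $\{x^k\}$ and $\{\mu^k\}$ are bounded, and their limit points solve (P) and (D), respectively.

**This assertion cannot be proved at its printed strength, because it is false.** Section 4 proves (C1)–(C3) when $p+q\ge2$ and condition (S) of Section 2 holds. This includes every admissible $\theta$ when $q\le0$. Section 5 gives a counterexample for every remaining pair $(p,q)$, with a suitable $\theta$, and for three classical methods. The convergence proof occupies Sections 3 and 4 and does not depend on the counterexamples.

**Remark 1:** We use weak duality, $d(\mu)\le f^*$ for $\mu\ge0$, and the upper semicontinuity of $d$. Both follow at once from its definition. We also use [8, Corollary 8.7.1]: if one level set $\{h\le\alpha\}$ of a closed proper convex function $h$ is nonempty and bounded, then all its level sets are bounded. No result of [4] is used.

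## 2 Primal method

This section recalls the method of [4]. The family $\mathcal F$ consists of the functions $\theta$ with domain $(-\infty,b)$, $0<b\le+\infty$, such that:

- (θ1) $\theta$ is twice differentiable, strictly increasing and strictly convex;
- (θ2) $\theta'(t)\to+\infty$ as $t\uparrow b$;
- (θ3) $\theta'(t)\to0$ as $t\to-\infty$;
- (θ4) $\theta''\ge1/M$ on $[0,b)$ for some $M>0$.

Strict convexity is implicit in [4], where $\theta'$ is inverted to define the algorithm. We write $\psi=(\theta')^{-1}$, a continuous increasing function on $(0,\infty)$. Since (θ4) gives $\theta'(t)\ge t/M$ on $[0,b)$, we have

$$\psi(s)\le Ms\qquad\text{for all }s>0. \tag{1}$$

For a scalar multiplier $w>0$ and $r>0$, the shifted penalty is

$$P(y,w,r)=\frac{r\,w^{p-q}}{c}\left[\theta\Big(\frac{y}{r\,w^{p-1}}+\psi(cw^q)\Big)-\theta\big(\psi(cw^q)\big)\right].$$

As a function of $y$, it is increasing, strictly convex and differentiable on its domain, an open interval containing $(-\infty,0]$. Its derivative in $y$ is denoted by $P'$. The augmented Lagrangian is

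$$L(x,\mu,r)=f(x)+\sum_{i=1}^mP(g_i(x),\mu_i,r).$$

**Algorithm 1.** Take $\mu^0\in\mathbb R^m_{++}$ and $0<\underline r<\bar r$. For $k=0,1,\dots$, choose $r^k\in(\underline r,\bar r)$ and set

$$x^{k+1}\in\operatorname*{argmin}_xL(x,\mu^k,r^k),\qquad \mu_i^{k+1}=P'\big(g_i(x^{k+1}),\mu_i^k,r^k\big).$$

Solving the multiplier update for the constraint value gives the equivalent form

$$g_i(x^{k+1})=r^k\,G(\mu_i^k,\mu_i^{k+1}),\qquad G(w,\hat w):=w^{p-1}\big[\psi(cw^{q-1}\hat w)-\psi(cw^q)\big]. \tag{2}$$

The function $G$ is continuous on $(0,\infty)^2$ and has the sign of $\hat w-w$.

Our additional condition prevents the shift from tending to $-\infty$ too quickly as a multiplier vanishes:

$$\liminf_{w\downarrow0}\ w^{p-1}\,\psi(cw^q/2)\ \ge\ 0. \tag{S}$$

### 2.1 Examples

**Example 2.1.** If $p+q\ge2$ and $q\le0$, then (S) holds for every $\theta\in\mathcal F$ and $c>0$. Indeed, $p\ge2$, and $\psi(cw^q/2)\ge\psi(c/2)$ for $w\le1$.

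**Example 2.2.** Let $q>0$. For the three types of penalty discussed in [4], substitution gives the following.

| $\theta(t)$ | $\psi(s)$ | $G(w,\tau w)$ | (S) holds if and only if |
|---|---|---|---|
| $e^t$ | $\log s$ | $w^{p-1}\log\tau$ | $p>1$ |
| $-\log(1-t)$ | $1-s^{-1}$ | $w^{p-1-q}(1-\tau^{-1})/c$ | $p>1+q$ |
| $\frac1{1-t}-1$ | $1-s^{-1/2}$ | $w^{p-1-q/2}(1-\tau^{-1/2})/\sqrt c$ | $p>1+q/2$ |

With $c=1$, the choices $(p,q)=(1,1),(2,1),(2,2)$ in the respective rows give the exponential multiplier method [10] and the modified logarithmic and inverse barrier methods [5]. Each lies exactly at the threshold in the last column.

## 3 Dual method

We view Algorithm 1 as an ascent method for (D). The two facts in this section are standard; compare [2], [7] and formulas (6) and (22) of [4]. We prove them directly.

**Lemma 3.1.** *Suppose $L(z,\mu,r)$ is finite, and put $\hat\mu_i=P'(g_i(z),\mu_i,r)$. Then $z$ minimizes $L(\cdot,\mu,r)$ if and only if it minimizes $\ell(\cdot,\hat\mu)$.*

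**Proof.** The tangent inequality for $P$ gives

$$L(x,\mu,r)-L(z,\mu,r)\ge\ell(x,\hat\mu)-\ell(z,\hat\mu),$$

which proves the "if" part. Conversely, let $z$ minimize $L(\cdot,\mu,r)$ and compare it with $z+t(x-z)$ for small $t>0$. Since $f,g_i$ are convex and $P$ is increasing,

$$0\le t\,[f(x)-f(z)]+\sum_i\Big[P\big(g_i(z)+t[g_i(x)-g_i(z)],\mu_i,r\big)-P\big(g_i(z),\mu_i,r\big)\Big].$$

Dividing by $t$ and letting $t\downarrow0$ gives $0\le\ell(x,\hat\mu)-\ell(z,\hat\mu)$. □

**Proposition 3.1.** *For any $p,q$, the sequence $\{\mu^k\}$ is bounded, and for each $i$,*

$$0\le e_i^k:=(\mu_i^{k+1}-\mu_i^k)\,g_i(x^{k+1})\longrightarrow0 .$$

**Proof.** By (2), $e_i^k\ge0$. For $k\ge1$, Lemma 3.1 and weak duality give

$$\ell(x^k,\mu^k)=d(\mu^k)\le f^*. \tag{3}$$

Consequently,

$$\sum_ie_i^k=\ell(x^{k+1},\mu^{k+1})-\ell(x^{k+1},\mu^k)\le d(\mu^{k+1})-d(\mu^k).$$

Thus $\{d(\mu^k)\}_{k\ge1}$ is nondecreasing and bounded above, so $e_i^k\to0$. Finally,

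$$d(\mu^1)\le d(\mu^k)\le f(\hat x)-\sum_i\mu_i^k\,|g_i(\hat x)|,$$

which bounds $\{\mu^k\}$ by (A2). □

## 4 Convergence results

The closest earlier arguments concern scalings of the type $p=2$, $q=0$. They are due to Ben-Tal and Zibulevsky [2], Auslender, Teboulle and Ben-Tiba [1], and Polyak [6]. Silva, Eckstein and Humes [9] obtain primal convergence from a curvature-dependent stepsize bound, whose role resembles that of (S).

The proof in [4], modelled on [2] and [7], derives feasibility from a quadratic lower estimate for a proximal distance and then treats complementarity separately. The idea of reading feasibility from the dual increase also occurs in [6], through a mean value formula and curvature bounds. Here (C1) and (C2) follow together by asking whether a multiplier has been halved. The only estimate needed on $\theta$ is (1).

**Lemma 4.1.** *Assume $p+q\ge2$ and (S). If positive sequences $w_j,\hat w_j$ have the same finite limit $a$, and $\hat w_j\ge w_j/2$, then $G(w_j,\hat w_j)\to0$.*

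**Proof.** For $a>0$, use continuity and $G(a,a)=0$. Let $a=0$. When $\hat w\ge w/2$, both arguments of $\psi$ in (2) lie between $cw^q/2$ and $cw^{q-1}(w+\hat w)$. Monotonicity of $\psi$ and (1) give

$$|G(w,\hat w)|\le Mc\,w^{p+q-2}(w+\hat w)-w^{p-1}\psi(cw^q/2).$$

By the two hypotheses, the upper limit of the right side is at most $0$ as $w,\hat w\to0$. □

**Proposition 4.1 (main result).** *Assume (A1), (A2), $\theta\in\mathcal F$, $c>0$ and $p+q\ge2$. If $q>0$, assume also (S). Then any sequences generated by Algorithm 1 satisfy (C1), (C2) and (C3).*

**Proof.** By Example 2.1, (S) holds in all cases.

*(C1) and (C2).* Fix $i$ and divide the indices $k$ into two classes.

If $\mu_i^{k+1}<\mu_i^k/2$, then $g_i(x^{k+1})<0$ by (2). Moreover $\mu_i^{k+1}<\mu_i^k-\mu_i^{k+1}$, so

$$|\mu_i^{k+1}g_i(x^{k+1})|\le e_i^k\to0 .$$

Along the remaining indices, if there are infinitely many, we claim that $g_i(x^{k+1})\to0$. Otherwise there is a subsequence of them on which $|g_i(x^{k+1})|\ge\varepsilon>0$ and the bounded sequence $\mu_i^k$ converges. On it, $|\mu_i^{k+1}-\mu_i^k|\le e_i^k/\varepsilon\to0$. Lemma 4.1 and (2) then give

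$$|g_i(x^{k+1})|\le\bar r\,|G(\mu_i^k,\mu_i^{k+1})|\to0,$$

a contradiction. Since $\{\mu^k\}$ is bounded, (C1) and (C2) hold along both classes.

*(C3).* By (3) and (C2),

$$f(x^k)=d(\mu^k)+o(1)\le f^*+o(1). \tag{4}$$

Let $h=\max\{f-f^*,g_1,\dots,g_m\}$. This function is convex and continuous, and $\{h\le0\}$ is the solution set of (P). By (C1) and (4), $\limsup h(x^k)\le0$. Hence $\{x^k\}$ is bounded by (A1) and Remark 1, and all its limit points solve (P).

It follows that $f(x^k)\to f^*$, and then $d(\mu^k)\to f^*$ by (4). By upper semicontinuity, any limit point $\bar\mu\ge0$ of the bounded sequence $\{\mu^k\}$ satisfies $d(\bar\mu)\ge f^*$. By weak duality it solves (D). □

**Remark 2:** If all multipliers stay bounded away from zero, only the case $a>0$ of Lemma 4.1 arises. For such runs the same proof gives (C1)–(C3) for arbitrary $p,q$, without (S).

**Remark 3:** The proof of [4, Proposition 4.3(2)] applies the bound $\psi'\le M$ at points as small as $cw^q$. However, (θ4) gives that bound only on $[\theta'(0),\infty)$. For $\theta=e^t$, $p=q=c=M=1$ and $v=2w$, the inequality claimed there becomes

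$$(2\log2-1)\,w\ge\tfrac12(\log2)^2,$$

which fails for small $w$. The step is justified on runs with $c(\mu_i^k)^q\ge\theta'(0)$ for all $i,k$. All such runs are covered here, by Proposition 4.1 if $q\le0$ and by Remark 2 if $q>0$.

## 5 Counterexamples

We prescribe the iterates first and then build an objective that produces them, as a supremum of affine functions. This is the classical construction behind [8, Theorem 24.8]. Bolte and Pauwels [3] use smooth convex interpolation to obtain oscillating trajectories of other methods.

**Lemma 5.1.** *Let $\theta\in\mathcal F$, $p,q\in\mathbb R$ and $c,r>0$, and suppose $\psi'(c)$ exists and is positive. Suppose that $\nu_k>0$, that $4^k\nu_k\to0$, and that the sequence $v_{k+1}=rG(\nu_k,\nu_{k+1})$ is bounded with $\limsup v_k>0$.*

*Then there are a convex $f:\mathbb R^2\to\mathbb R$ and $\mu^0\in\mathbb R^2_{++}$ with the following properties. The problem with constraints $g_1(x)=x_1\le0$, $g_2(x)=x_2\le0$ satisfies (A1) and (A2). Algorithm 1 with $r^k=r$ generates a unique sequence $\{x^k\}$, and this sequence has an infeasible limit point. In particular, (C1) and (C3) fail.*

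**Proof.** Put $\lambda_k=1+2^{-k}$, $u_{k+1}=rG(\lambda_k,\lambda_{k+1})$ and $\gamma=rc\,\psi'(c)$. Expanding $\psi$ at $c$ gives $u_k=-\gamma2^{-k}+o(2^{-k})$. Let $V=\sup_k|v_k|$, and choose $K\ge1$ such that

$$|u_k+\gamma2^{-k}|\le\frac{\gamma}{4}\,2^{-k},\qquad 2V\nu_k\le\frac{5\gamma}{128}\,4^{-k}\qquad(k\ge K). \tag{5}$$

For $j,k\ge K$, we then have $|u_j|\le\frac58\gamma2^{-k}$ if $j>k$, and $|u_j|\ge\frac32\gamma2^{-k}$ if $j<k$. Therefore

$$|u_j+\gamma2^{-k}|\ge\tfrac38\,\gamma2^{-k}\qquad(j\ne k). \tag{6}$$

For $k\ge K$, define

$$z^k=(u_k,v_k),\quad \eta^k=(\lambda_k,\nu_k),\quad f_k=\frac{u_k^2}{2\gamma}-u_k,\quad A_k(x)=f_k-\langle\eta^k,x-z^k\rangle .$$

For $j\ne k$, (5) and (6) give

$$\begin{aligned}
f_j-A_k(z^j)&=\frac{(u_j+\gamma2^{-k})^2-(u_k+\gamma2^{-k})^2}{2\gamma}+\nu_k(v_j-v_k)\\
&\ge\frac{5\gamma}{128}\,4^{-k}-2V\nu_k\ \ge\ 0 .
\end{aligned} \tag{7}$$

Take a closed ball $B$ containing all the $z^k$, and set

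$$f(x)=\sup_{k\ge K}A_k(x)+\operatorname{dist}(x,B)^2 .$$

The coefficients of the $A_k$ are bounded, so $f$ is finite, convex and coercive. This gives (A1), and $\hat x=(-1,-1)$ gives (A2).

We have $f\ge A_k$, with equality at $z^k$ by (7). This says that $z^k$ minimizes $\ell(\cdot,\eta^k)$. By construction $g_i(z^{k+1})=rG(\eta_i^k,\eta_i^{k+1})$, which is the multiplier update in the form (2). By Lemma 3.1, $z^{k+1}$ minimizes $L(\cdot,\eta^k,r)$. It is the only minimizer, since this function is strictly convex on its domain.

Starting from $\mu^0=\eta^K$, we thus obtain $x^k=z^{K+k}$ and $\mu^k=\eta^{K+k}$. The sequence $\{x^k\}$ is bounded and $\limsup g_2(x^k)>0$, so it has an infeasible limit point. □

We apply the lemma to

$$\nu_{2j}=\rho^j,\qquad \nu_{2j+1}=2\rho^j,\qquad 0<\rho<1/16. \tag{8}$$

Here $4^k\nu_k\to0$, and the ratio $\tau_k=\nu_{k+1}/\nu_k$ alternates between $2$ and $\rho/2$.

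**Example 5.1.** For each of the three classical methods in Example 2.2, we have $p+q\ge2$, and $G(w,\tau w)$ does not depend on $w$. Thus $v_k$ alternates between a fixed positive value and a fixed negative value. For the exponential method with $r=1$ and $\rho=1/32$, these values are $\log2$ and $-6\log2$. By Lemma 5.1, all three methods can have infeasible limit points. This is consistent with the primal convergence results of [7] and [10] for averages of the iterates.

**Proposition 5.1.** *Fix $c>0$ and $p,q$ with $p+q\ge2$. Properties (C1)–(C3) hold for every $\theta\in\mathcal F$, every problem satisfying (A1) and (A2), and every run of Algorithm 1 if and only if $q\le0$.*

**Proof.** Sufficiency is contained in Proposition 4.1. Let $q>0$ and $\beta=(1-p)/q$. We take

$$\psi(s)=\int_1^s\big[\min\{\sigma,1\}^{\beta-1}+\chi(\sigma)\big]\,d\sigma ,$$

where $\chi\ge0$ is continuous on $(0,\infty)$ and vanishes on $[1,\infty)$. We choose $\chi$ so that $\psi(0^+)=-\infty$, and so that $\chi=0$ between the two arguments of $\psi$ in each $G(\nu_k,\nu_{k+1})$.

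If $\beta\le0$, take $\chi=0$ and any $\rho$ in (8).

If $\beta>0$, then $p<1$ and hence $q>1$. Choose $\rho$ in (8) with $2^q\rho^{q-1}<1$, and put $s_j=c\rho^{jq}$. The arguments of $\psi$ for $k=2j$ and $k=2j+1$ are

$$s_j,\quad 2s_j,\quad 2^qs_j,\quad 2^{q-1}\rho s_j .$$

They all lie in $I_j=[\rho s_j,2^qs_j]$. These intervals tend to $0$, and the choice of $\rho$ leaves an open gap between $I_{j+1}$ and $I_j$. Let $\chi$ consist of one tent function of integral $1$ in each gap contained in $(0,1)$.

In both cases $\psi$ is a $C^1$ bijection from $(0,\infty)$ onto $\mathbb R$ with positive derivative, and $\psi(s)=s-1$ for $s\ge1$. So $\theta(t)=\int_0^t\psi^{-1}$ belongs to $\mathcal F$, with $b=+\infty$ and $M=1$. For all large $k$,

$$G(\nu_k,\nu_{k+1})=\nu_k^{p-1}(c\nu_k^q)^\beta\int_1^{\tau_k}\sigma^{\beta-1}d\sigma=c^\beta\int_1^{\tau_k}\sigma^{\beta-1}d\sigma .$$

This alternates between a fixed positive value and a fixed negative value, so Lemma 5.1 applies. □

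**Remark 4:** Proposition 5.1 is sharp for the family $\mathcal F$ as a whole. We do not claim that (S) is necessary for each individual $\theta$. In particular, we do not decide the logarithmic case $p=q=1$, called M²BF in [4]. Nor do we decide whether (C2), or the optimality of dual limit points, holds without (S).
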